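# The Worst-Case Convergence Exponent of GIST for Least Squares with Non-convex Spectral Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex penalties on singular values are widely used in low-rank learning, and the resulting problems are often solved by the General Iterative Shrinkage and Thresholding (GIST) algorithm. Its basic guarantee is that the smallest squared step among the first $n$ is $O(1/n)$. We determine how far this exponent can be raised for least squares on $d\times d$ matrices with the SCAD, MCP or capped-$\ell_1$ penalty, when constants may depend on the problem and the run. The best exponent valid for all such problems is $1+2^{-\Theta(d^2)}$.

The improved rate holds under the usual step size safeguards. The matching lower bound holds on one fixed problem for each $d\ge6$ and on an open set of starting points. It covers every step size initialization, including the Barzilai-Borwein rule, with monotone or non-monotone line search. Slow convergence also occurs in matrix completion, again from open sets of starting points. For an explicit family of noiseless rank-one problems with a unique global minimizer, the exponent is exactly $1+1/(2d-1)$. For a rank-two construction it is at most $1+2^{-\Omega(d)}$.

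## 1. Introduction

Bounded penalties such as SCAD, MCP and capped-$\ell_1$ avoid the bias that the $\ell_1$-norm puts on large coefficients. Gong et al. (2013) proposed GIST for the resulting non-convex problems. Their Theorem 2 states that, under a monotone line search, the smallest squared step among the first $n$ is $O(1/n)$. Their Theorem 4 gives a limit point when the objective is coercive. They also remark that the algorithm extends to matrices, and $O(1/n)$ bounds have since been proved for low-rank learning (Yao et al., 2015; Mazumder et al., 2018).

One may expect a fixed problem to converge much faster. The objective is semialgebraic, so a bounded monotone run has finite length (Attouch et al., 2013), which gives the rate $o(1/n^2)$. For vector least squares with SCAD or MCP, such runs converge linearly (Li & Pong, 2018). However, a bounded penalty and an underdetermined loss never give a coercive objective.

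In this paper, we show that in the matrix case the exponent $1$ can always be improved, but in the worst case only by $2^{-\Theta(d^2)}$ (Theorems 1 and 3). For example, on one $20\times20$ problem, every run from an open set of starting points has squared steps at least $cn^{-1-10^{-13}}$. We also give lower bounds for matrix completion (Theorems 2 and 4). In all our examples the iterates escape to infinity. Allowing arbitrarily long trial steps does not help, because the line search rejects them.

## 2. GIST for Matrix Problems

### 2.1. General Problems

We study

$$\min_{W\in\mathbb R^{d\times d}} f(W)=l(W)+r(W),\qquad l(W)=\tfrac12\|\mathcal AW-y\|^2,\qquad r(W)=\sum_{i=1}^d p(s_i(W)).\tag{1}$$

Here $\mathcal A$ is linear and $s_1(W)\ge\dots\ge s_d(W)$ are the singular values. Matrices carry the Frobenius norm, and $\beta=\|\mathcal A\|^2$ is the squared operator norm. We assume throughout:

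- **A1** $p:[0,\infty)\to[0,\infty)$ is continuous and concave, $p(0)=0$, and $p(x)=\bar p>0$ for all $x\ge\tau$.
- **A2** $p$ is piecewise quadratic with finitely many pieces.

The letters $c,C$ denote positive constants that may depend on the problem and the run, but not on the iteration. We write $u\asymp v$ if $cv\le u\le Cv$.

### 2.2. Some Examples

The three bounded penalties considered by Gong et al. satisfy **A1** and **A2** for all admissible parameters.

| Name | $p(x)$ | $\tau$ | $\bar p$ |
|---|---|---|---|
| Capped $\ell_1$ | $\lambda\min(x,\theta)$ | $\theta$ | $\lambda\theta$ |
| MCP | $\int_0^x[\lambda-z/\theta]_+\,dz$ | $\theta\lambda$ | $\theta\lambda^2/2$ |
| SCAD | $\int_0^x\min\{\lambda,[\theta\lambda-z]_+/(\theta-1)\}\,dz$ | $\theta\lambda$ | $(\theta+1)\lambda^2/2$ |

*Matrix completion* is the case in which $\mathcal AW$ lists a subset of the entries of $W$.

### 2.3. Algorithm

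Fix $\bar t>0$, $\sigma\in(0,1)$ and an integer $m\ge1$. Write $f_k=f(W^k)$ and $\Delta_k=\|W^{k+1}-W^k\|$. A *run* is an infinite sequence satisfying, for some $t_k\in(0,\bar t\,]$,

$$W^{k+1}\in\arg\min_W\ \tfrac{t_k}2\|W-U^k\|^2+r(W),\qquad U^k=W^k-\nabla l(W^k)/t_k,\tag{2}$$

$$f_{k+1}\le F_k-\tfrac{\sigma}{2}t_k\Delta_k^2,\qquad F_k=\max_{\max(0,k-m+1)\le i\le k}f_i.\tag{3}$$

The case $m=1$ is the monotone line search. By (3), $F_k$ is non-increasing, so $f_k\le f_0$.

A run is *safeguarded* if $\inf_kt_k>0$. GIST produces a safeguarded run from every starting point, for any initialization of $t_k$ in $[t_{\min},t_{\max}]$. The bound $\bar t$ then depends only on $\beta$ and the algorithm's parameters (Gong et al., 2013, Lemmas 1 and 2).

By the equality case of von Neumann's trace inequality, $W^{k+1}$ and $U^k$ have a simultaneous ordered singular value decomposition. It follows that

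$$s_i(W^{k+1})\in\arg\min_{x\ge0}\ \tfrac{t_k}2\big(x-s_i(U^k)\big)^2+p(x).\tag{4}$$

We call $\xi$ a *formal gradient* at $W$ if there are orthogonal matrices $P,Q$ and vectors $x\ge0$ and $g$ such that

$$W=P\,\mathrm{diag}(x)\,Q^T,\qquad \xi=\nabla l(W)+P\,\mathrm{diag}(g)\,Q^T,\tag{5}$$

where $g_i=p'(x_i)$ whenever $x_i>0$ and $p$ is differentiable at $x_i$. By (4), $\xi^{k+1}=\nabla l(W^{k+1})+t_k(U^k-W^{k+1})$ is a formal gradient at $W^{k+1}$. It satisfies

$$\|\xi^{k+1}\|\le(\beta+\bar t)\Delta_k.\tag{6}$$

### 2.4. Convergence Analysis

We begin with a lemma that handles the non-monotone criterion. The same argument appears in Jia & Wang (2027, Proposition 5.1).

**Lemma 1.** *For a safeguarded run there are $\gamma,c_1>0$ such that, for all $k$,*
$$F_k-F_{k+m}\ge\gamma(F_k-f_{k+1})\ge c_1\Delta_k^2.$$

**Proof.** Let $t_*=\inf t_k$. Comparing $W^{j+1}$ with $W^j$ in (2) and using the $\beta$-smoothness of $l$ gives $f_{j+1}\le f_j+\beta\Delta_j^2/2$. For $j\ge k$, (3) gives $\Delta_j^2\le2(F_k-f_{j+1})/(\sigma t_*)$. Hence
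$$F_k-f_j\le\big(1+\beta/(\sigma t_*)\big)(F_k-f_{j+1}).$$
Since $F_{k+m}$ is one of $f_{k+1},\dots,f_{k+m}$, the first inequality holds with $\gamma=(1+\beta/(\sigma t_*))^{1-m}$. The second follows from (3). ∎

Thus $F_k$ and $f_k$ have a common limit $f_\infty\ge0$. Define
$$H_k=F_k-f_\infty,\qquad h_k=f_k-f_\infty,\qquad \rho_k=1+\|W^0\|+\sum_{j<k}\Delta_j.$$
Summing the inequality of Lemma 1 and applying Cauchy-Schwarz, we obtain

$$\sum_{k\ge j}\Delta_k^2\le CH_j,\qquad \|W^n\|\le\rho_n\le C\sqrt n\quad(n\ge1).\tag{7}$$

For $N\ge1$, we say that the run has *property* $\mathrm P(N)$ if, for every $K>0$, there is $C_K>0$ such that for all large $k$,
$$h_k>0\ \text{ and }\ \rho_k\|\xi^k\|\le Kh_k\quad\Longrightarrow\quad h_k\le C_K\rho_k^{-1/N}.$$
The next lemma turns this property into a rate whose exponent does not involve $\sigma$, $m$ or the step sizes.

**Lemma 2.** *A safeguarded run with property $\mathrm P(N)$ satisfies*
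$$H_n\le C\rho_n^{-1/N},\qquad \rho_n\le Cn^{N/(2N+1)},\qquad \min_{k\le n}\Delta_k^2\le Cn^{-1-1/(2N+1)}.$$

**Proof.** Put $u_k=\log(\rho_{k+1}/\rho_k)$. Since $\Delta_k\to0$, we have $u_k\to0$, and $u_k\le2\Delta_k/\rho_{k+1}$ for large $k$. Take $K=4m(\beta+\bar t)/c_1$. For each large $k$, one of three cases occurs.

1. If $h_{k+1}\le H_k/2$, Lemma 1 gives $H_k-H_{k+m}\ge\gamma H_k/2\ge mu_kH_k$.
2. If $h_{k+1}>H_k/2$ and $\rho_{k+1}\|\xi^{k+1}\|>Kh_{k+1}$, then Lemma 1 and (6) give
$$H_k-H_{k+m}\ge c_1\Delta_k\frac{KH_k}{2(\beta+\bar t)\rho_{k+1}}\ge mu_kH_k.$$
3. Otherwise, $\mathrm P(N)$ gives $H_k\le2C_K\rho_{k+1}^{-1/N}$.

Let $\Pi_k=\rho_k^{m/N}H_kH_{k+1}\cdots H_{k+m-1}$. In the first two cases $H_{k+m}\le e^{-mu_k}H_k$, so $\Pi_{k+1}\le\Pi_k$. In the third case $\Pi_{k+1}\le(2C_K)^m$. Hence $\Pi_k$ is bounded and $H_{k+m-1}\le C\rho_k^{-1/N}$. The ratio $\rho_{k+m-1}/\rho_k$ is bounded, so the first claim follows.

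For the second claim, suppose $\rho_n\ge n^{N/(2N+1)}$, and let $j\le n$ be the first index with $\rho_j\ge n^{N/(2N+1)}$. The steps are bounded, so $\rho_j\le Cn^{N/(2N+1)}$. By (7),
$$\rho_n-\rho_j\le C\sqrt{nH_j}\le C\sqrt n\,\rho_j^{-1/(2N)}\le Cn^{N/(2N+1)}.$$
The third claim follows from $\min_{k\le n}\Delta_k\le\rho_n/n$. ∎

To verify $\mathrm P(N)$ in general, we use semialgebraic choice, cylindrical decomposition and the following standard facts (van den Dries, 1998; Basu et al., 2006).

- The functions in a semialgebraic family of univariate functions are piecewise $C^1$ and monotone, with a uniformly bounded number of pieces.
- As $z\to0^+$ or $z\to\infty$, a semialgebraic function $\varphi$ is either eventually zero, or satisfies $\varphi(z)\sim\kappa z^\vartheta$ and $z\varphi'(z)/\varphi(z)\to\vartheta$, with $\kappa\ne0$ and $\vartheta$ rational.
- Suppose a subset of $\mathbb R^2$ is defined with $j$ existentially quantified variables and polynomials of degree at most $D\ge2$. Then it has a quantifier-free description by polynomials of degree $D^{O(j)}$. This degree does not depend on the number of polynomials or on their coefficients (Basu et al., 2006, Theorem 14.16).

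**Lemma 3.** *There is $N_d=2^{O(d^2)}$, depending only on $d$, with the following property. Fix a problem (1) and $v\in\mathbb R$. Write $h=f(W)-v$, and let $\xi$ be any formal gradient at $W$.*

*(a) For each $K>0$ there are $u_0,C_K>0$ such that $\rho\ge\max(1,\|W\|)$, $0<h<u_0$ and $\rho\|\xi\|\le Kh$ imply $h\le C_K\rho^{-1/N_d}$.*

*(b) There is $\kappa>0$ such that $(1+\|W\|)\|\xi\|\ge\kappa h$ whenever $0<h<\kappa$.*

**Proof.** The admissible tuples $\omega=(P,Q,x,g)$ in (5) form a semialgebraic set. Along a semialgebraic curve of such tuples, $P^TP'$ and $Q^TQ'$ are skew-symmetric. Hence $\langle P\,\mathrm{diag}(g)Q^T,W'\rangle=\sum_ig_ix_i'$. Outside finitely many parameter values, either $g_i=p'(x_i)$ or $x_i$ is locally constant. So, outside finitely many values,

$$h'=\langle\xi,W'\rangle.\tag{8}$$

(a) Let $\mathcal E$ be the set of pairs $(\rho,u)$ with $\rho\ge1$ and $u>0$ for which some $\omega$ satisfies
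$$\|W\|\le\rho,\qquad h=u,\qquad \rho\|\xi\|\le Ku.$$
This description has $2d^2+2d$ quantified variables and degree at most $8$. Thus $\mathcal E$ has a quantifier-free description of degree at most $N_d=2^{O(d^2)}$.

Choose a semialgebraic witness $\omega(\rho,u)$ on $\mathcal E$. There is $L$, independent of $\rho$, such that each fibre $\mathcal E_\rho$ splits into at most $L$ points and intervals on which $\omega$ is $C^1$ in $u$ and all entries of $W$ are monotone. These entries lie in $[-\rho,\rho]$. By (8), $1\le Ku\|\partial_uW\|/\rho$. Therefore

$$\int_{\mathcal E_\rho}\frac{du}{u}\le\frac K\rho\int_{\mathcal E_\rho}\|\partial_uW\|\,du\le2KLd^2.\tag{9}$$

For $\rho$ beyond some $\rho_0$, the set $\mathcal E$ is a finite union of graphs and bands delimited by roots of its defining polynomials. By (9), the two boundaries of each band are positive and finite, and their ratio is bounded.

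A positive root $\varphi(\rho)\sim\kappa\rho^\vartheta$ has $\vartheta=0$ or $|\vartheta|\ge1/N_d$. Indeed, two monomials $\rho^i\varphi^j$ of its polynomial with different $j$ must have the same order. After increasing $\rho_0$, the cells with $\vartheta\ge0$ lie above some $u_0>0$, and the other cells satisfy $u\le C\rho^{-1/N_d}$. The range $\rho\le\rho_0$, $u<u_0$ is covered by enlarging $C_K$.

(b) Suppose the claim fails. Then there is a semialgebraic curve $\omega(z)$, $0<z<1$, with $0<h<z$ and $(1+\|W\|)\|\xi\|<zh$. As $z\to0$, we have $\|W'\|\le C\|W\|/z$ and $zh'/h\to\vartheta\ge1$. But (8) gives $|h'|\le Ch$, so $zh'/h\to0$. This is a contradiction. ∎

We can now improve the $O(1/n)$ rate without assuming that the iterates are bounded.

**Theorem 1.** *Let **A1** and **A2** hold. Every safeguarded run on every problem (1) satisfies*
$$\min_{k\le n}\Delta_k^2\le Cn^{-1-1/(2N_d+1)},\qquad N_d=2^{O(d^2)}.$$

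**Proof.** Since $h_k\to0$, Lemma 3(a) with $v=f_\infty$ gives $\mathrm P(N_d)$. Apply Lemma 2. ∎

## 3. Lower Bounds

### 3.1. Trapping the Iterates

Suppose that $\mathcal A$ is surjective, $1\le\nu<d$, and
$$0<\delta<\delta_0:=\min\Big\{\sqrt{\bar p},\ \frac{\bar p}{2\tau\|\mathcal A\|}\Big\}.$$
For a set $V$ of matrices of rank $\nu$, write $V_\epsilon=\{W\in V:l(W)\le\delta^2/2+\epsilon\}$. We call $V$ a *valley* if the following conditions hold:

- **V1** $l>\delta^2/2$ on $V$, and $V_\epsilon\neq\emptyset$ for all $\epsilon>0$.
- **V2** For each $D>0$ there is $\epsilon>0$ such that every $W'$ within distance $D$ of a point of $V_\epsilon$ satisfies:
  - (i) if $l(W')\le(d+1)\bar p$, then $s_\nu(W')>\tau$;
  - (ii) if $W'$ has rank $\nu$ and $l(W')\le\delta^2/2+\epsilon$, then $W'\in V$.

Condition **V2** persists when $\epsilon$ is decreased. Put $f_V=\delta^2/2+\nu\bar p$. The next lemma shows that no step size rule can leave a valley.

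**Lemma 4.** *Let $V$ be a valley. For every sufficiently small $\epsilon>0$ and every $\bar t$, there is a nonempty open set $O$ with the following property. Every run starting in $O$ is safeguarded, and satisfies $W^k\in V_\epsilon$ and $s_\nu(W^k)>\tau$ for all $k\ge1$.*

**Proof.** Fix $\delta'\in(\delta,\delta_0)$ and require $\epsilon\le(\delta'^2-\delta^2)/2$. Consider one step (2) from $W$ through $U$ to $W^+$, with parameter $t$. Write $e=\mathcal AW-y$ and $e^+=\mathcal AW^+-y$. Suppose that

$$\delta/2\le\|e\|\le\delta',\qquad \|W-\widetilde W\|\le\zeta\ \text{ for some }\widetilde W\in V_\epsilon,\qquad f(W^+)\le f_V+\epsilon.\tag{10}$$

Here $\zeta\in(0,1]$ is chosen so that $\bar t\zeta+\|\mathcal A\|\delta'<\bar p/(2\tau)$.

We first bound the step. Comparing $W^+$ with $U$ in (2) gives $\|W^+-U\|^2\le2d\bar p/t$. Also $l(W^+)\le(d+1)\bar p$, and
$$\mathcal A\mathcal A^*e=t\big(e-e^++\mathcal A(W^+-U)\big).$$
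The norm of the left side is bounded away from zero, since $\mathcal A$ is surjective. The right side is $O(t+\sqrt t)$. Hence $t\ge t_*>0$, where $t_*$ does not depend on $\epsilon$, $\zeta$ or $\bar t$. Consequently
$$\|W^+-W\|\le D_0:=\|\mathcal A\|\delta'/t_*+\sqrt{2d\bar p/t_*}.$$

Take $\epsilon$ small enough for **V2** with $D=D_0+1$. Then $s_\nu(W^+)>\tau$, so
$$l(W^+)+\sum_{i>\nu}p(s_i(W^+))\le\delta^2/2+\epsilon<\bar p/2.$$

Suppose that $x=s_{\nu+1}(W^+)>0$. Since $p(x)<\bar p/2$, concavity shows that the left derivative of $p$ at $x$ is at least $\bar p/(2\tau)$. Optimality in (4) then gives $ts_{\nu+1}(U)\ge\bar p/(2\tau)$. However, $\widetilde W$ has rank $\nu$, so
$$ts_{\nu+1}(U)\le t\|U-\widetilde W\|\le\bar t\zeta+\|\mathcal A\|\delta'<\bar p/(2\tau).$$
Thus $W^+$ has rank $\nu$, and $W^+\in V_\epsilon$ by **V2**(ii). In particular, $W^+$ satisfies the first two conditions of (10) in place of $W$.

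Finally, let $O$ be the set of $W$ with $\delta/2<\|\mathcal AW-y\|<\delta'$, $\mathrm{dist}(W,V_\epsilon)<\zeta$ and $f(W)<f_V+\epsilon$. It is open and contains $V_{\epsilon/2}$. Since $f_k\le f_0$, the lemma follows by induction. ∎

A lower bound on the steps now needs only an estimate of the loss in the valley.

**Lemma 5.** *Let $V$ be a valley on which $l(W)-\delta^2/2\ge c\|W\|^{-1/N}$. For every $\bar t$, there is a nonempty open set of starting points from which every run satisfies $\|W^n\|\to\infty$ and $\Delta_n^2\ge cn^{-1-1/N}$ for all $n\ge1$.*

**Proof.** Take $\kappa$ from Lemma 3(b) with $v=f_V$, and apply Lemma 4 with $\epsilon<\kappa$. For $k\ge1$, we have $f_k-f_V=l(W^k)-\delta^2/2\in(0,\kappa)$ and $\|W^k\|>\tau$. By (6),
$$\Delta_n\ge c\|\xi^{n+1}\|\ge c\|W^{n+1}\|^{-1-1/N}.$$
Both claims follow from (7), which gives $\Delta_n\to0$ and $\|W^n\|\le C\sqrt n$. ∎

### 3.2. Rank-One Matrix Completion

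Our first example has noiseless data that determine the unknown matrix, and its rate can be computed exactly.

**Theorem 2.** *Let **A1** and **A2** hold and $d\ge2$. Let $M$ be any rank-one matrix with*
$$\min_i|M_{ii}|>\tau+\sqrt{2\bar p},\qquad \delta:=\Big(\sum_{i<d}M_{i,i+1}^2\Big)^{1/2}<\min\Big\{\sqrt{\bar p},\frac{\bar p}{2\tau}\Big\}.$$
*Observe the diagonal and superdiagonal of $M$. Then $M$ is the unique global minimizer of (1). For every $\bar t$, there is a nonempty open set of starting points from which every run satisfies*
$$\min_{k\le n}\Delta_k^2\asymp n^{-1-\frac1{2d-1}},\qquad \|W^n\|\asymp n^{\frac{d-1}{2d-1}},\qquad f_n-f(M)-\frac{\delta^2}2\asymp n^{-\frac1{2d-1}}.$$

**Proof.** The observed positions form a spanning path in the bipartite graph of rows and columns. Hence any nonzero values at these positions extend to exactly one rank-one matrix.

We have $f(M)=\bar p$. If $f(W)\le\bar p$, then $|W_{11}|>\tau$, so $p(s_1(W))=\bar p$. This forces $l(W)=0$ and rank one, and therefore $W=M$.

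*The valley.* Changing the signs of rows and columns, we may assume $M_{ii}>0$ and $M_{i,i+1}=-\delta_i<0$. Let $V$ be the set of rank-one matrices with positive entries. With $a_i=W_{ii}$ and $b_i=W_{i,i+1}$,
$$h:=l(W)-\delta^2/2=\tfrac12\sum_i(a_i-M_{ii})^2+\sum_i\big(\delta_ib_i+\tfrac12b_i^2\big).$$
This gives **V1**.

On $V_\epsilon$, the entries $W_{i+1,i}=a_ia_{i+1}/b_i$ tend to $+\infty$ uniformly as $\epsilon\to0$. So, for small $\epsilon$, a matrix $W'$ within distance $D$ has a positive subdiagonal and $s_1(W')>\tau$. If $l(W')\le\delta^2/2+\epsilon$, its diagonal is positive too. If it also has rank one, all its entries are positive. This gives **V2**.

*Estimates in the valley.* Put $N=d-1$ and take $\epsilon$ small. For $i>j$,
$$W_{ij}=\frac{a_j\cdots a_i}{b_j\cdots b_{i-1}},$$
and the remaining entries are bounded on $V_\epsilon$. Thus

$$\|W\|\asymp(b_1\cdots b_N)^{-1},\qquad h\ge c\max_ib_i\ge c\|W\|^{-1/N}.\tag{11}$$

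Let $\xi$ be a formal gradient at $W\in V_\epsilon$. In (5) we have $g_ix_i=0$ for all $i$. Hence $\langle\xi,T\rangle=\langle\nabla l(W),T\rangle$ whenever $T=D_1W+WD_2$ is the velocity of a scaling of rows and columns.

Delete one edge of the path. In one of the two components, multiply the rows by $e^z$ and the columns by $e^{-z}$. Among the observed entries, only the deleted one changes. The velocity at $z=0$ has norm at most $\|W\|$. Therefore

$$\|W\|\|\xi\|\ge\max_i\big\{a_i|a_i-M_{ii}|,\ b_i(b_i+\delta_i)\big\}\ge ch.\tag{12}$$

Next, for $1<j<d$, multiply row $j$ by $e^z$ and column $j$ by $e^{-z}$. Their norms are $O(b_j\|W\|)$ and $O(b_{j-1}\|W\|)$, respectively. Therefore

$$|b_j(b_j+\delta_j)-b_{j-1}(b_{j-1}+\delta_{j-1})|\le C(b_{j-1}+b_j)\|W\|\|\xi\|.\tag{13}$$

*The rate.* Start in the set $O$ of Lemma 4. If $f_\infty>f_V$, then (6), (7) and (12) give $\Delta_k\ge c/\sqrt k$ for large $k$, contradicting $\sum\Delta_k^2<\infty$. Hence $f_\infty=f_V$, and $h_k=h(W^k)$ for $k\ge1$.

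To check $\mathrm P(N)$, suppose that $\rho_k\|\xi^k\|\le Kh_k$ with $k$ large. By (12), $\rho_k\le C\|W^k\|$ and $|a_i-M_{ii}|\le Ch_k$. Since $h_k\to0$, the latter bound gives $h_k\le C\max_ib_i$. The right side of (13) is $o(b_{j-1}+b_j)$, so all the $b_i$ are comparable. By (11),
$$h_k\le C\|W^k\|^{-1/N}\le C\rho_k^{-1/N}.$$

Lemma 2 now gives the upper bounds on $\rho_n$ and on the smallest step. Conversely, (6), (11) and (12) give
$$\Delta_n\ge c\rho_{n+1}^{-1-1/N}\ge cn^{-(N+1)/(2N+1)}\quad(n\ge1),$$
and also $\Delta_0>0$. Summing yields $\rho_n\asymp n^{N/(2N+1)}$. Finally,
$$c\|W^n\|^{-1/N}\le h_n\le H_n\le C\rho_n^{-1/N}\le C\|W^n\|^{-1/N},$$
which gives the other two estimates. ∎

### 3.3. A Matching Lower Bound

To match Theorem 1, we encode $\Omega(d^2)$ successive squarings in a single rank constraint. We use one entry of a matrix product for each squaring. The entries are ordered so that every unwanted term contains a later, and hence smaller, variable.

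**Theorem 3.** *Let **A1** and **A2** hold and $d\ge6$. Put $\nu=\lfloor d/2\rfloor$, $q=\nu(\nu-1)/2$ and $N=2^{q-1}$. There are $\mathcal A$, with coefficients in $\{0,\pm1\}$, and $y$ with the following property. For every $\bar t$, there is a nonempty open set of starting points from which every run satisfies*
$$\|W^n\|\to\infty,\qquad \Delta_n^2\ge cn^{-1-1/N}\quad(n\ge1).$$

**Proof.** Partition the leading $2\nu\times2\nu$ submatrix of $W$ into $\nu\times\nu$ blocks,
$$\begin{pmatrix}E&B\\A&Z\end{pmatrix},\qquad R:=E_{11}.$$
Number the pairs $(i,j)$ with $i,j\ge1$ and $i+j\le\nu$ lexicographically by $T=1,\dots,q$. For the $T$-th pair, put
$$a_T=A_{ij},\qquad b_T=B_{j,i+j},\qquad z_T=Z_{i,i+j}.$$
Define $\mathcal A$ and $y$ by the following table, where $0<\delta<\min(\delta_0,1/4)$.

| Measurement | Target |
|---|---|
| entries of $E-RI$ other than $(1,1)$ | $0$ |
| entries of $A$ and $B$ other than the $a_T$, the $b_T$ and $B_{11}$ | $0$ |
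| $b_T-a_T$ for $T\le q$, and $z_T-a_{T+1}$ for $T<q$ | $0$ |
| $a_q$ and $B_{11}$ | $1$ |
| $Z_{11}$ | $-\delta$ |

Every measurement except $a_q$ contains an entry that occurs in no other measurement. Hence $\mathcal A$ is surjective.

Put $x_T=a_T/R$ and $\mu_T=\max_{S\ge T}|x_S|$. Let $V$ be the set of rank-$\nu$ matrices with
$$\|\mathcal AW-y\|\le\tfrac14,\qquad R>0,\qquad a_1>0,\qquad \mu_1\le\eta.$$
Here $\eta>0$ is sufficiently small in terms of $\nu$. The constants in $O(\cdot)$ below depend only on $\nu$.

*Repeated squaring.* On $V$ we have $a_q\ge3/4$, so

$$1/R\le\tfrac43\mu_T\quad\text{for every }T.\tag{14}$$

In particular, $R$ is large, $RE^{-1}=I+O(1/R)$, and all entries of $A/R$ and $B/R$ are $O(\mu_1)$. The rank condition gives $Z=AE^{-1}B$. Hence
$$Z/R=(A/R)(B/R)+O(\mu_1^2/R).$$

Let $T<q$ correspond to $(i,j)$, and consider the terms $A_{ij'}B_{j',i+j}/R^2$ of this product.

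- For $j'=j$, the term is $x_T^2+O(\mu_1/R)$.
- For $j'>j$, the entry $A_{ij'}$ is either $a_S$ with $S>T$ or an entry with target $0$.
- For $j'<j$, the entry $B_{j',i+j}$ is $b_S$ for the pair $(i+j-j',j')$, and $S>T$.

By (14), every term with $j'\ne j$ is $O(\mu_1\mu_{T+1})$. Thus $z_T/R=x_T^2+O(\mu_1\mu_{T+1})$. Moreover, $|z_T-a_{T+1}|/R\le\mu_{T+1}/3$. For small $\eta$, it follows that
$$|x_{T+1}|\le x_T^2+\tfrac12\mu_{T+1}.$$
Applying this at all indices from $T$ to $q-1$ gives $\mu_{T+1}\le2\mu_T^2$. In particular $\mu_2<\mu_1$, so $\mu_1=x_1$. By (14),

$$1/R\le2\mu_q\le(2x_1)^N.\tag{15}$$

The first row of $A/R$ is $(x_1,O(\mu_2),\dots,O(\mu_2))$. The first column of $B$ is bounded, with $|B_{11}-1|\le1/4$. Hence $Z_{11}=x_1B_{11}+O(x_1^2)\ge x_1/2$. Together with (15), this gives

$$l(W)-\delta^2/2\ge\delta Z_{11}\ge\frac{\delta x_1}2\ge\frac\delta4\|W\|^{-1/N}.\tag{16}$$

*Condition **V1**.* For $x\in\mathbb R^q$, form $A$ and $B$ with $a_T=b_T=x_T$ and all other entries zero. Let $Q_T(x)$ be the entry of $AB$ at the position of $z_T$. By the case analysis above, $Q_T(x)$ is $x_T^2$ plus at most $\nu$ products $x_Sx_{S'}$ with $S>T$.

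Fix a small $u>0$, and set $\bar x_1=u$ and $\bar x_{T+1}=2\bar x_T^2$. On the box $\prod_T[0,\bar x_T]$, for $T<q$,
$$0\le Q_T(x)\le\bar x_T^2+\nu u\bar x_{T+1}\le\bar x_{T+1}.$$
By Brouwer's theorem, the map $x\mapsto(u,Q_1(x),\dots,Q_{q-1}(x))$ has a fixed point in the box. Its coordinates are positive, since $x_{T+1}\ge x_T^2$.

Now take $R=1/x_q$, $E=RI$, $a_T=b_T=Rx_T$, $B_{11}=1$ and $Z=AB/R$, with all other entries of $W$ zero. This matrix has rank $\nu$ and fits every measurement except $Z_{11}=u$. For small $u$ it lies in $V$, and its loss is $(\delta+u)^2/2$. With (16), this proves **V1**.

*Condition **V2**.* By (16), $x_1\le2\epsilon/\delta$ on $V_\epsilon$. By (15) and $N\ge2$, both $R$ and $a_1=Rx_1$ tend to infinity uniformly as $\epsilon\to0$. Hence, for small $\epsilon$, every $W'$ within distance $D$ of a point of $V_\epsilon$ satisfies
$$s_\nu(W')\ge R-\tfrac14-D>\tau,\qquad R'>0,\qquad a_1'>0,\qquad \mu_1'\le\frac{Rx_1+D}{R-D}\le\eta.$$
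Also, $l(W')\le\delta^2/2+\epsilon$ implies $\|\mathcal AW'-y\|\le1/4$. This proves **V2**.

The theorem now follows from (16) and Lemma 5. ∎

An exponentially small improvement is already the limit when only entries are observed. The proof is in the Appendix.

**Theorem 4.** *Let **A1** and **A2** hold and $d\ge17$. There is a $d\times d$ matrix completion problem for which the conclusion of Theorem 3 holds with $N=2^{\lfloor(d-2)/15\rfloor}$. In these runs, $W^n$ has rank two for all $n\ge1$.*

### 3.4. Discussions

Fix a penalty satisfying **A1** and **A2**. Let $\alpha(d)$ be the supremum of all $\alpha$ such that $\min_{k\le n}\Delta_k^2=O(n^{-\alpha})$ for every $d\times d$ problem (1) and every safeguarded run. Theorems 1 and 3 give
$$\alpha(d)=1+2^{-\Theta(d^2)}.$$
The same order holds if we restrict attention to any one variant of GIST, since Theorem 3 applies to every run. For $d=20$ it gives $N=2^{44}>10^{13}$, which is the example in the Introduction.

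The lower bounds need no safeguard $t_{\min}$, because Lemma 4 shows that the line search supplies one. Theorem 2 also shows that, for matrices, coercivity cannot be replaced by the existence of a unique global minimizer in Theorem 4 of Gong et al.

Our examples use designed measurements and starting points deep in a valley. We make no claim about random sampling or the zero starting point. The nuclear norm and the log-sum penalty are coercive, so the constructions do not apply to them.

## 4. Related Work

Proximal gradient methods with non-convex spectral penalties were analyzed by Yao et al. (2015), Mazumder et al. (2018) and Wen et al. (2019). Rates based on the Kurdyka-Łojasiewicz property need bounded iterates or at least a limit point (Attouch et al., 2013; Li & Pong, 2018; Jia & Wang, 2027). Theorem 1 needs neither.

Fixed examples with exponent close to $1$ are known for steepest descent (Cartis et al., 2010) and for the DC algorithm (Gratton & Toint, 2026). Those objectives are built by interpolation along a prescribed sequence. Gradient descent on the tail of $x^{-1/N}$ is similarly slow. Oracle lower bounds (Carmon et al., 2020) cover more algorithms than ours, but let the instance and its dimension change with the target accuracy. Our examples keep the least squares loss, the given penalty and the dimension fixed for all $n$.

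It is known that low-rank approximation with missing data may have no minimizer (Gillis & Glineur, 2011). Razin & Cohen (2020) showed that gradient flow on a factorized $2\times2$ completion problem can drive the unobserved entry to infinity. Josz & Li (2023) discuss spurious minima at infinity for a rank-one problem with three observed entries, which is the pattern of Theorem 2 for $d=2$. These are the closest precedents for our valleys. What we add is the trapping of every step size rule, the exact rate in Theorem 2, and the order of the worst-case exponent.

Several proof ideas have earlier sources. Lemma 3(b) is a non-smooth form of a gradient inequality at infinity (D'Acunto & Grandjean, 2005). Lemma 3(a) is an effective version, at infinity, of the characteristic exponent argument of Kurdyka et al. (2000); see also Grandjean (2007). Repeated squaring is the classical way to obtain extreme Łojasiewicz exponents (see Kollár, 1999). The index pattern in Theorem 3 is adapted from Strassen's (1987) degeneration of matrix multiplication into independent products. Forcing doubly exponential scales by signs of determinants, as in the Appendix, goes back to Goodman et al. (1990).

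## 5. Conclusions

For least squares on $d\times d$ matrices with the SCAD, MCP or capped-$\ell_1$ penalty, the worst-case exponent of GIST on a fixed problem is $1+2^{-\Theta(d^2)}$. Thus no exponent larger than that of Gong et al. holds in all dimensions, even for noiseless rank-one completion. For matrix completion, the worst-case excess over $1$ lies between $2^{-O(d^2)}$ and $2^{-\Omega(d)}$. Closing this gap, and deciding whether the same slow rates occur from the zero starting point, remain open.

## Appendix: Proof of Theorem 4

Put $J=\lfloor(d-2)/15\rfloor$. We give each observed entry a *nominal value*. Its target equals this value, except that the entry $x_1$ below has nominal value $0$ and target $-\delta$.

**The pattern.** Start with two base rows, observed in the columns
$$\binom{x_j}{e_j}\ \ (j\le J+1),\qquad \binom{x_j'}{y_j'},\ \binom{z_j}{y_j}\ \ (j\le J).$$
The entries $e_j$ have nominal value $1$, and the others have nominal value $0$. Observe two more columns in the base rows, forming a block with nominal value $\Lambda I_2$, where $\Lambda=\tau+1+\sqrt{2(d+1)\bar p}$.

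For $j\le J$, call the pairs $(x_j,x_j')$, $(x_j',y_j')$, $(y_j',y_j)$ and $(z_j,x_{j+1})$ *links*. For a link $(u,v)$ lying in one row, add two new rows, observed in the two columns of the link with nominal values $(1,1)$ and $(1,4)$. For a link lying in one column, add two columns in the same way.

Each link now belongs to two observed $2\times2$ blocks. Orient them so that their determinants are $v-u$ and $4u-v$ when the added entries are nominal. Together with the blocks
$$\begin{pmatrix}x_j&z_j\\e_j&y_j\end{pmatrix},\qquad j\le J,$$
this gives $9J$ *marked blocks*. Each has a nominal matrix of rank one.

Border each marked block $S$ with its own new row and column:
$$\begin{pmatrix}S&b\\a^T&w_S\end{pmatrix}.$$
Observe $a$ and $b$, but not $w_S$. Choose their nominal values so that $a^T\mathrm{adj}(S)\,b=1$ at the nominal point. This is possible because the nominal adjugate is nonzero.

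The pattern uses $15J+2\le d$ rows and $14J+3\le d$ columns. All other entries are unobserved.

**The valley.** Fix a small $\eta>0$ and take $0<\delta<\min(\delta_0,\eta/4)$. If $W$ has rank two, every bordered determinant vanishes. If, in addition, all observed entries are within $\eta$ of their nominal values, then

$$w_S\det S=a^T\mathrm{adj}(S)\,b\in[\tfrac12,2].\tag{17}$$

Let $V$ consist of the matrices with these two properties whose marked blocks all have positive determinant.

On $V$, each link satisfies $\kappa_1u<v<\kappa_2u$ with $\kappa_1\in[\frac12,2]$ and $\kappa_2\in[3,5]$. Hence $u>0$ and $u/2<v<5u$. The remaining marked blocks give $z_j<2x_jy_j$. Thus $x_{j+1}\le1250\,x_j^2$, and so $x_{J+1}\le Cx_1^N$ with $N=2^J$.

A block $S$ of the link $(z_J,x_{J+1})$ has $0<\det S\le Cx_{J+1}$. By (17), $\|W\|\ge w_S\ge cx_1^{-N}$. Therefore

$$l(W)-\delta^2/2\ge\delta x_1\ge c\|W\|^{-1/N}.\tag{18}$$

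**Condition V1.** Choose a small $x_1>0$. Set $v=2u$ on every link and $z_j=x_jy_j/2$, and keep all other observed entries nominal. All marked determinants are then positive.

We realize these entries as inner products of row and column vectors in $\mathbb R^2$. Give the base rows the standard basis. This determines the vectors of all columns other than the bordering ones. The two columns of a row link are linearly independent, since their determinant is, up to sign, one of
$$2x_j-4x_j^2,\qquad 16x_j^2-16x_j^3,\qquad 4x_j^2-64x_j^3.$$
This determines the vectors of the link rows. The bordering rows and columns are then determined, because the marked blocks are invertible. Set unused rows and columns to zero.

The resulting matrix lies in $V$ and has loss $(\delta+x_1)^2/2$. With (18), this proves **V1**.

**Condition V2.** Part (i) follows from the block with target $\Lambda I_2$. For (ii), note that on $V_\epsilon$ all observed entries tend to their nominal values as $\epsilon\to0$. So every marked determinant tends to $0^+$, and by (17) every $w_S$ tends to $+\infty$, uniformly on $V_\epsilon$.

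Let $W'$ have rank two, lie within distance $D$ of a point of $V_\epsilon$, and satisfy $l(W')\le\delta^2/2+\epsilon$. For small $\epsilon$, its entries $w_S$ are positive, and its observed entries are within $\delta+\sqrt{\delta^2+2\epsilon}\le\eta$ of their nominal values. By (17), its marked determinants are positive. Hence $W'\in V$.

The theorem follows from (18) and Lemmas 4 and 5. ∎

## References

- Attouch, H., Bolte, J., and Svaiter, B. F. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 137, 2013.
- Basu, S., Pollack, R., and Roy, M.-F. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.
- Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 184, 2020.
- Cartis, C., Gould, N. I. M., and Toint, Ph. L. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 20, 2010.
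- D'Acunto, D. and Grandjean, V. On gradient at infinity of semialgebraic functions. *Ann. Polon. Math.*, 87, 2005.
- Gillis, N. and Glineur, F. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 32, 2011.
- Gong, P., Zhang, C., Lu, Z., Huang, J. Z., and Ye, J. A general iterative shrinkage and thresholding algorithm for non-convex regularized optimization problems. *ICML*, 2013.
- Goodman, J. E., Pollack, R., and Sturmfels, B. The intrinsic spread of a configuration in $\mathbb R^d$. *J. Amer. Math. Soc.*, 3, 1990.
- Grandjean, V. On the limit set at infinity of a gradient trajectory of a semialgebraic function. *J. Differential Equations*, 233, 2007.
- Gratton, S. and Toint, Ph. L. Iteration complexity of the Difference-of-Convex Algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970, 2026.
- Jia, X. and Wang, K. Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka-Łojasiewicz property. arXiv:2612.50481, 2027.
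- Josz, C. and Li, X. Certifying the absence of spurious local minima at infinity. arXiv:2303.03536, 2023.
- Kollár, J. An effective Łojasiewicz inequality for real polynomials. *Period. Math. Hungar.*, 38, 1999.
- Kurdyka, K., Mostowski, T., and Parusiński, A. Proof of the gradient conjecture of R. Thom. *Ann. of Math.*, 152, 2000.
- Li, G. and Pong, T. K. Calculus of the exponent of Kurdyka-Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Found. Comput. Math.*, 18, 2018.
- Mazumder, R., Saldana, D. F., and Weng, H. Matrix completion with nonconvex regularization: spectral operators and scalable algorithms. arXiv:1801.08227, 2018.
- Razin, N. and Cohen, N. Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*, 2020.
- Strassen, V. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.*, 375/376, 1987.
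- van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- Wen, F., Ying, R., Liu, P., and Truong, T.-K. Matrix completion via nonconvex regularization: convergence of the proximal gradient algorithm. arXiv:1903.00702, 2019.
- Yao, Q., Kwok, J. T., and Zhong, W. Fast low-rank matrix learning with nonconvex regularization. arXiv:1512.00984, 2015.
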